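# DiP-DBSCAN: Exact Spatial Clustering in Linear Time for Generic Units of Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact DBSCAN is fast on most low-dimensional data, yet under standard hypotheses its worst-case complexity approaches $n^2$ as the dimension grows. We show that this hardness requires finely tuned units of measurement. Take an arbitrary set of $n$ points in any fixed dimension $d$, and multiply each of its $d$ columns by one random factor. For constant $MinPts$, we compute the exact DBSCAN clustering of the resulting set in $O(n)$ expected time. We also compute its clustering hierarchy over all radii, and in particular its Euclidean minimum spanning tree, in $O(n\operatorname{polylog} n)$ expected time. No assumption is made on the distribution, spread or precision of the points, and the output is always correct. Both results rest on an estimate for the number of places where a nearly shortest difference vector can lie. Under a standard hypothesis, neither a random radius nor any bounded number of random parameters can replace the random units.

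## 1 Introduction

Density-based clustering identifies clusters with the connected dense regions of a data set. Its standard formulation is DBSCAN [2], which has two parameters, a radius $\epsilon$ and a density threshold $MinPts$.

The fastest exact algorithms place the points in a grid. Their bottleneck is the *merging test*, which asks whether two neighboring cells contain core points within distance $\epsilon$ of each other. This is the decision version of the bichromatic closest pair problem. Near-linear algorithms are known for $d\le 3$ [3, 6]. In unbounded dimension the problem needs essentially quadratic time under the Orthogonal Vectors Hypothesis [7].

Huang, Ma, Liu and Liu [1] sought an exact algorithm of linear complexity. Their GriT-DBSCAN settles each merging test in at most $\kappa$ iterations of linear cost, and they observed $\kappa\le 11$ in experiments. However, their proved bound is of order $\tau^{-d}$, where $\tau$ is the margin by which certain distances exceed $\epsilon$. This margin can be arbitrarily small.

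Before clustering, they normalize every column of the data to a common range. Such a normalization is a convention: there is rarely a reason to prefer one scale factor to another that is one percent larger. We therefore let an adversary choose the points and ask for the complexity under typical scale factors. Precisely, column $i$ is multiplied by $\sqrt{w_i}$, where $w\in[1,2]^d$ has any bounded probability density. The whole instance contains only $d$ random numbers.

Our contributions, for every fixed $d$ and every point set, are the following.

- We give a merging test that makes $O(1)$ linear scans in expectation. It yields **exact DBSCAN in $O(MinPts\cdot n)$ expected time** (Theorems 1–3).
- We compute the **exact Euclidean minimum spanning tree (EMST) in $O(n\log^{2d+2}n)$ expected time**. For constant $MinPts$, the same bound holds for the DBSCAN hierarchy over all radii (Theorems 4 and 5). Thus $\epsilon$ may even be chosen after seeing the scaled data.

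We also prove that, conditionally, no bounded number of random parameters gives truly subquadratic time in all dimensions (Theorem 6).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 presents the linear-time algorithm, and Section 5 its variant for all radii. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related work

### 2.1 Exact Algorithms

De Berg, Gunawan and Roeloffzen [3] solve planar DBSCAN in $O(n\log n)$ time. Gan and Tao [4] obtain $O(n^{2-2/(\lceil d/2\rceil+1)+\gamma})$ for any $\gamma>0$. They use the closest pair algorithm of Agarwal et al. [5], who prove the same bound for the EMST. Cheng, Mo and Ding [6] recently computed the EMST for $d=3$ in $O(n\log^{25}n)$ expected time and deduced a near-linear bound for DBSCAN. Saha, Xu and Ye [7] prove conditional quadratic hardness of bichromatic closest pair in every constructible superconstant dimension.

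A worst-case linear bound in all fixed dimensions is therefore not to be expected.

### 2.2 Approximate Algorithms

If distances between $\epsilon$ and $(1+\rho)\epsilon$ may be misjudged, DBSCAN takes $O(n/\rho^{d-1})$ expected time [4]. Arya, da Fonseca and Mount [8] approximate the closest pair in $O(n/\rho^{d/4+\gamma})$ expected time. Such methods become exact once $\rho$ is below the gap between $\epsilon$ and the closest distance.

Under random scaling, this gap can be below $\rho$ with probability of order $\rho$. For large $d$, that is far too often to pay for these running times.

### 2.3 Algorithms for Random Inputs

Near-linear EMST algorithms for independent uniform points are classical [9]. Smoothed analysis [10] allows an adversarial input, but usually perturbs every input number. Perturbing only the objective is the idea behind isolation lemmas [11, 12], one of which we use in Section 5. It also underlies Kelner and Nikolova's polynomial bound for low-rank quasi-concave minimization under a random rotation [13].

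Two further ideas are borrowed. Second-order bounds are known to keep branch-and-bound small near a nondegenerate minimum [14]. The map in our counting argument is a weighted form of Minty's parametrization of a monotone relation [15], which is related to Dudley's construction for convex bodies [16].

We know of no earlier near-linear bound for exact DBSCAN or the EMST in all fixed dimensions in which the points are arbitrary and only the metric is random.

## 3 Preliminaries

The dimension $d$ is fixed, and hidden constants may depend on it. We use a real RAM with the floor function, rounding to powers of two, random numbers, and hashing in constant expected time. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $P$, $n$ | Data set in $\mathbb R^d$ and its size |
| $\lvert x\rvert$, $\lVert x\rVert$ | Euclidean norm and maximum norm |
| $x\circ y$ | Coordinatewise product |
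| $x_J$ | Restriction of $x$ to the coordinates in $J$ |
| $W$ | The weight cube $[1,2]^d$ |
| $F_w(z)$, or $F(z)$ | $\sum_i w_iz_i^2$; likewise $F(z_J)=\sum_{j\in J}w_jz_j^2$ |
| $dist(p,q)$ | $\sqrt{F_w(p-q)}$ |

### 3.1 DBSCAN

**Definition 1.** A point is a *core point* if at least $MinPts$ points, itself included, lie within distance $\epsilon$ of it. Join two core points when their distance is at most $\epsilon$. A *cluster* is a connected component of this graph together with all points within distance $\epsilon$ of it.

**Definition 2** ([17]). Assume $MinPts\le n$. Let $core(p)$ be the least radius at which $p$ is a core point, and put
$$\mu(p,q)=\max\{core(p),core(q),dist(p,q)\}.$$
The *DBSCAN hierarchy* consists of the values $core(p)$ and a minimum spanning tree of $P$ under $\mu$.

For every $\epsilon$, the tree edges of weight at most $\epsilon$ connect exactly the core points of each cluster. For $MinPts=1$ the tree is the EMST of the scaled points.

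### 3.2 Random Units

We describe algorithms that receive $P$ and $w$ separately, and we analyze them for $w$ uniform in $W$. The next lemma removes both restrictions.

**Lemma 1.** Suppose an always-correct algorithm takes expected time at most $T$ on every $n$-point set when $w$ is uniform in $W$. Then there is an always-correct algorithm that sees only the Euclidean point set $Q=\sqrt w\circ P$ and takes expected time $O(\phi T+n)$ whenever $w$ has density at most $\phi$ on $W$.

*Proof.* Draw $v$ uniformly from $W$, and run the given algorithm on $Q/\sqrt v$ with weights $v$. The distances are those of $Q$. Let $t(P,v)$ be the expected time of the given algorithm on $(P,v)$. The substitution $s=w/v$ has Jacobian at most $2^d$, so the expected time of this run is at most
$$\phi\,2^d\int_{[1/2,2]^d}\int_W t(\sqrt s\circ P,v)\,dv\,ds\le 3^d\phi T.\qquad\blacksquare$$

For example, all our bounds hold when $w$ is uniform in $[1,1+\sigma]^d$, for any fixed $\sigma\in(0,1]$.

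## 4 The proposed algorithm

We first construct a grid, then describe the merging test, and finally assemble the algorithm. We call it DiP-DBSCAN, for **Di**fference **P**robing DBSCAN.

### 4.1 Constructing the Grid

Rescale uniformly so that $\epsilon^2=2d$, and hash the points into unit cells. For every $w\in W$, two points in one cell are within distance $\epsilon$.

Two cells are *neighbors* if their indices differ by at most $\lceil\sqrt{2d}\rceil$ in each coordinate. A cell is its own neighbor. Points within distance $\epsilon$ lie in neighboring cells.

A cell is *dense* if it holds at least $MinPts$ points, and *sparse* otherwise. All points of a dense cell are core points. None of these notions depends on $w$.

### 4.2 Merging Two Cells

#### 4.2.1 Motivation

Let $A$ and $B$ be the point sets of two neighboring dense cells, and let $N=|A|+|B|$. Put
$$Z=A-B,\qquad m(w)=\min_{z\in Z}F_w(z).$$
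Then $Z\subset(-D,D)^d$ with $D=\lceil\sqrt{2d}\rceil+1$. We must decide whether $m(w)\le\epsilon^2$.

The test of [1] discards points. But it may happen that every point belongs to a nearly closest pair, as with two parallel sheets. We discard difference vectors instead. Although $Z$ may have quadratic size, any cube of side $r$ in it can be searched to accuracy $O(r^2)$ in one linear scan. Whenever we store an element of $Z$, we also store a pair that realizes it.

**Lemma 2 (probe).** Let $J$ be a set of coordinates, and let $G(z)=F(z_J)+L(z)$ with $L$ affine. Given $o\in\mathbb R^J$ and $r>0$, in $O(N)$ expected time we can either report that no $z\in Z$ has $\|z_J-o\|\le r$, or find a *witness* $\hat z\in Z$ such that $\|\hat z_J-o\|\le2r$ and
$$G(\hat z)\le G(z)+8dr^2\quad\text{for all }z\in Z\text{ with }\|z_J-o\|\le r.$$

*Proof.* The function $\Lambda(z)=G(z)-F(z_J-o)$ is affine. Put the vectors $a_J$ and $b_J+o$, for $a\in A$ and $b\in B$, into a grid of side $r$. In each bucket keep a point of $A$ that minimizes the linear part of $\Lambda$, and a point of $B$ that maximizes it.

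Consider the pairs of buckets whose indices differ by at most one in every coordinate. Return the difference $\hat z$ of kept points from such a pair with least $\Lambda$.

These bucket pairs include every $z$ with $\|z_J-o\|\le r$, and only differences with $\|z_J-o\|\le2r$. Hence $G(\hat z)\le\Lambda(\hat z)+8dr^2\le\Lambda(z)+8dr^2\le G(z)+8dr^2$. $\blacksquare$

#### 4.2.2 Probe Merging Algorithm

To probe the cube $o+[0,r)^d$ means to apply Lemma 2 with all coordinates and $G=F$.

> **Algorithm 1: ProbeMerging**
>
> Set $r=1$ and list the unit cubes that tile $[-D,D)^d$. Repeat:
>
> 1. Probe every listed cube. Let $u$ be the least value of $F$ on the witnesses.
> 2. If $u\le\epsilon^2$, return yes. If $u-8dr^2>\epsilon^2$, return no.
> 3. A cube *survives* if it has a witness with $F(\hat z)\le u+8dr^2$. Replace the list by the $2^d$ half-size subcubes of each survivor, and halve $r$.
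>
> If the number of probes reaches $N$, stop and compare all pairs.

Let $z^*$ be a minimizer of $F$ on $Z$. By induction, the cube containing $z^*$ is listed in every round. Indeed, its witness has value at most $m(w)+8dr^2\le u+8dr^2$, so it survives. Consequently
$$m(w)\le u\le m(w)+8dr^2,\tag{1}$$
and the answer is correct for every $w$. If $\kappa$ is the number of probes, the expected time for this $w$ is $O(\kappa N)$.

#### 4.2.3 Complexity Analysis

**Definition 3.** Fix a finite nonempty set $Z\subset\mathbb R^d$, a nonempty set $J$ of coordinates, and numbers $r>0$, $M\ge2$ and $\lambda\ge1$. A point $o\in r\mathbb Z^J$ with $\|o\|\le Mr$ is *competitive* for $w$ if some $z\in Z$ satisfies
$$\|z_J-o\|\le\lambda r,\qquad F_w(z)\le m(w)+\lambda r^2.\tag{2}$$
Let $\nu_\lambda(w)$ be the number of competitive points.

For special weights, $\nu_\lambda(w)$ can be polynomial in $M$. On average it is only polylogarithmic, whatever $Z$ is.

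**Theorem 1.** With a constant depending only on $d$ and $\lambda$,
$$\int_{[1,4]^d}\nu_\lambda(w)\,dw=O(\log^dM).$$

*Proof.* Fix the weights outside $J$. It suffices to bound the integral over $w_J$.

Suppose that $(w,z,o)$ and $(w',z',o')$ both satisfy (2), and put $h=z'_J-z_J$. Add the inequalities
$$F_w(z')-F_w(z)\ge-\lambda r^2,\qquad F_{w'}(z)-F_{w'}(z')\ge-\lambda r^2.$$
The terms outside $J$ cancel. Expanding the others and using $w_j,w'_j\le4$ gives
$$\langle w'_J\circ z'_J-w_J\circ z_J,\;h\rangle\le4|h|^2+\lambda r^2.$$
Thus the points $x=z_J\circ(\mathbf 1-w_J/8)$ and $x'=z'_J\circ(\mathbf 1-w'_J/8)$ satisfy
$$\langle x'-x,h\rangle\ge|h|^2/2-\lambda r^2/8.\tag{3}$$

Let $W_o$ be the set of $w_J\in[1,4]^J$ for which $o$ is competitive. It is a finite union of polytopes. Define
$$X_o=\{(o+\tfrac r2\mathbf 1)\circ(\mathbf 1-w_J/8):w_J\in W_o\}.$$

First, these sets have bounded overlap. Suppose $y\in X_o\cap X_{o'}$, with corresponding weights $w,w'$ and vectors $z,z'$. Then $x$ and $x'$ are both within $O(r)$ of $y$. By (3), $|h|^2\le O(r)|h|+O(r^2)$, so $|h|=O(r)$ and $\|o-o'\|=O(r)$. Each $y$ therefore lies in $O(1)$ of the sets.

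Second, give $\mathbb R^J$ the measure $\prod_{j\in J}dy_j/|y_j|$. Every coordinate of $o+\frac r2\mathbf 1$ has absolute value at least $r/2$, so the map defining $X_o$ is injective. The measure of $X_o$ is
$$\int_{W_o}\prod_{j\in J}\frac{dw_j}{8-w_j}\ge7^{-d}\operatorname{vol}(W_o).$$
All the sets $X_o$ lie in the region where $r/4\le|y_j|\le(M+1)r$ for every $j$. This region has measure $(2\ln(4M+4))^{|J|}$. Bounded overlap now gives $\sum_o\operatorname{vol}(W_o)=O(\log^dM)$, and this sum is the integral over $w_J$. $\blacksquare$

**Theorem 2.** For $w$ uniform in $W$, Algorithm 1 makes $O(1)$ probes in expectation.

*Proof.* The rounds with $r\ge1/8$ make $O(1)$ probes. Fix a round with $r\le1/8$.

By (1), the corner of each survivor is competitive, with all coordinates in $J$, $\lambda=16d$ and $M=D/r$. Also by (1), another round follows only if $w$ lies in
$$E=\{w\in W:|m(w)-\epsilon^2|\le8dr^2\},\qquad\text{where }8dr^2=4r^2\epsilon^2.$$
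So the next round makes at most $2^d\int_E\nu_\lambda$ probes in expectation.

Put $\theta=1+16r^2$. Since $m$ is homogeneous of degree one and $\theta(1-4r^2)>1+4r^2$, the sets $\theta^iE$ are pairwise disjoint. There are $\Omega(r^{-2})$ integers $i\ge0$ with $\theta^i\le2$. For each of them, $\theta^iE\subseteq[1,4]^d$ and $\nu_\lambda(w)\le\nu_{2\lambda}(\theta^iw)$. Hence $\int_E\nu_\lambda\le\int_{\theta^iE}\nu_{2\lambda}$.

Summing over $i$ and applying Theorem 1 gives
$$\int_E\nu_\lambda(w)\,dw=O\big(r^2\log^d(D/r)\big).$$
The sum of these bounds over $r=1/8,1/16,\dots$ converges. $\blacksquare$

### 4.3 Overall Algorithm

> **Algorithm 2: DiP-DBSCAN**
>
> 1. Construct the grid.
> 2. For each pair of neighboring cells of which at least one is sparse, compute all distances between them. Use these to identify the core points in sparse cells.
> 3. Join two neighboring cells if they contain core points within distance $\epsilon$. Use Algorithm 1 when both are dense, and the distances from step 2 otherwise. Find the connected components.
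> 4. Attach each non-core point to the components of the core points within distance $\epsilon$ of it.

**Theorem 3.** Algorithm 2 returns the exact DBSCAN clustering for every $w\in W$. For any fixed $P$, $\epsilon$ and $MinPts$, its expected time for uniform $w$ is $O(MinPts\cdot n)$.

*Proof.* Step 2 finds the entire $\epsilon$-neighborhood of every point in a sparse cell, and all other points are core points. Core points in one cell are mutually adjacent, so step 3 finds the components of Definition 1. Step 4 needs only distances from step 2.

A pair of cells with $N$ points in total costs $O(MinPts\cdot N)$ if one of them is sparse. If both are dense, their point sets do not depend on $w$, and Theorem 2 gives expected cost $O(N)$. Each cell has $O(1)$ neighbors, so linearity of expectation completes the proof. $\blacksquare$

**Remark 1.** All merging tests share the same $w$, and no independence between them is needed. By Markov's inequality, for each input all but a fraction $1/t$ of the weights give expected time $O((t+MinPts)\,n)$.

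## 5 A variant for all radii

Theorem 2 uses the fact that $\epsilon$ is fixed before $w$. For the hierarchy there is no threshold, and we need exact closest pairs.

### 5.1 Finding a Closest Pair

#### 5.1.1 Motivation

Section 5.2 reduces the hierarchy to the following problem. Given nonempty sets $X,Y\subset[0,\infty)^d$ with $N$ points in total, minimize $F$ over $Z=X+Y$. Lemma 2 applies with $A=X$ and $B=-Y$.

Plain subdivision may need arbitrarily many rounds, because the coordinates of the optimum can have unrelated magnitudes. We add two devices. Once a coordinate of the optimum is known to small relative error, we *freeze* it and replace its square by a tangent line. In the other coordinates, we skip the scales that no point occupies.

Put
$$\delta=N^{-6},\qquad\eta=\frac{\delta}{16d},\qquad C=40d,\qquad\Delta=5+\sqrt{4C/\delta}.$$
Let $M$ be the least power of two with $M\ge8\Delta/\eta$. Then $\log M=O(\log N)$.

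#### 5.1.2 Scanning Algorithm

A *scan* receives a set $I$ of frozen coordinates, positive targets $c=(c_i)_{i\in I}$, and an *incumbent* $\tilde z\in Z$. Let $J$ be the set of remaining coordinates. Define
$$G(z)=F(z)-F(z_I-c),\qquad S_t=\{z\in Z:|z_i-c_i|\le t\eta c_i\text{ for all }i\in I\}.$$
Then $G\le F$, and $G(z)=F(z_J)+L(z)$ with $L$ affine.

Bucket the vectors $x_I$ and $c-y_I$, for $x\in X$ and $y\in Y$, in a grid with sides $\eta c_i$. A *part* is a pair consisting of a nonempty bucket of $X$ and a nonempty bucket of $Y$ whose indices differ by at most one in every coordinate. Each point lies in at most $3^d$ parts. The set $Z'$ of sums formed within parts satisfies
$$S_1\subseteq Z'\subseteq S_2.$$

A *scale* is an integer power of two. The *height* of a point $x$ of $X$ or $Y$ is $\|x_J\|$. At scale $r$, the point is *low* if its height is at most $r/M$, and *active* if its height lies strictly between $r/M$ and $Mr$. The number $n_J(r)$ of active points depends on neither $w$ nor $c$, and
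$$\sum_r n_J(r)=O(N\log N).\tag{4}$$

A *cube* of scale $r$ is a set $o+[0,r)^J\subseteq[0,Mr)^J$ with $o\in r\mathbb Z^J$. The *origin cube* has $o=0$. If $J$ is empty, all heights are zero and there is only the origin cube.

A *witness* for a cube is now an element $\hat z\in Z'$ with $\|\hat z_J-o\|\le4r$ and
$$G(\hat z)\le G(z)+Cr^2\quad\text{for all }z\in Z'\text{ with }z_J\text{ in the cube.}$$

**Lemma 3.** After $O(N\log N)$ preprocessing, we can find a witness for a cube, or report that it contains no $z_J$ with $z\in Z'$, in expected time $O((1+n_J(r))\log N)$. The witness for the origin cube also satisfies $G(\hat z)\le G(z)$ for all $z\in Z'$ with $z_J=0$.

*Proof.* Sort the points by height. On each side of each part, store the prefix minima of the linear part of $L$.

*The origin cube.* For each part and each height $t$ occurring in it, form an $L$-minimal sum of points of height at most $t$, if there is one. Sort these sums by $t$ and store the prefix minima of $G$. At scale $r$, return the best sum with $t<r$.

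Suppose $z=x+y\in Z'$ has $z_J$ in the origin cube, and let $t<r$ be the larger of the two heights. The corresponding stored sum has $G$-value at most $L(z)+8dt^2\le G(z)+8dt^2$. Every stored sum with $t<r$ has its $J$-part within $2r$ of the origin. This proves both claims for the origin cube.

*Other cubes.* If $(x+y)_J$ lies in the cube, then both heights are below $Mr$. They are not both low, since $\|(x+y)_J\|\ge r$. So at least one summand is active.

In each part containing an active point, keep the active points and, on each side, one low point minimizing the linear part of $L$. This keeps $O(n_J(r))$ points in total, and binary searches find them.

Replacing a low summand by the kept one does not increase $L$, and it moves $z_J$ by at most $r/M$. It therefore increases $G$ by at most $2d(r/M)(2Mr+r/M)\le6dr^2$. Apply Lemma 2 with radius $2r$ to the kept points of each part, and return the result with least $G$. The total error is at most $6dr^2+32dr^2\le Cr^2$. $\blacksquare$

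To *update* means to replace $\tilde z$ by the witness with least $G$, provided that its value is strictly below $G(\tilde z)$.

> **Algorithm 3: Scan**
>
> List only the origin cube, at a scale $r$ at which every point is low. Repeat:
>
> 1. If no point is active at scale $r$:
>    - Delete all listed cubes except the origin cube.
>    - If a smaller scale has an active point, lower $r$ to the largest such scale, shrinking the origin cube accordingly.
>    - Otherwise update from the origin cube and **close**.
> 2. Find witnesses for the listed cubes and update. A cube *survives* if it has a witness with $G(\hat z)\le G(\tilde z)+Cr^2$. If none survives, **close**.
> 3. If some survivor has $o_j\ge Mr/2$ for some $j\in J$, fix such a $j$. If the $j$th side of every survivor lies in $[(1-\eta)\tilde z_j,(1+\eta)\tilde z_j]$, **freeze** $j$ with target $c_j=\tilde z_j$. Otherwise **fail**.
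> 4. Replace the list by the half-size subcubes of the survivors, and halve $r$.

Closing, freezing and failing each end the scan. Step 3 ensures that the listed cubes stay inside $[0,Mr)^J$.

**Lemma 4.** Let $z\in Z'$ satisfy $G(z)\le G(\tilde z)$ for the final incumbent of a scan. Then $z_J$ lies in a listed cube throughout the scan, and that cube survives every execution of step 2. If the scan closes, then $G(z)=G(\tilde z)$.

*Proof.* The initial cube contains $z_J$. The incumbent's value never increases, so the witness property gives survival in step 2.

In step 1, the deleted cubes are empty, as shown in the proof of Lemma 3. The summands of $z$ are then low. If the scale drops to $r'$, they are still low at scale $2r'$, so $\|z_J\|\le4r'/M<r'$. If no smaller scale has an active point, their heights are zero, and Lemma 3 gives $G(\tilde z)\le G(z)$ after the update. $\blacksquare$

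A *sweep* starts with $I=\emptyset$. It performs scans, passing on the incumbent and the frozen coordinates, until one closes or fails. It consists of at most $d+1$ scans.

> **Algorithm 4: ClosestPair**
>
> Run a sweep from an arbitrary incumbent. Run a second sweep from the resulting incumbent. If the second sweep closes and never changes the incumbent, return it. Otherwise, or as soon as $N^2$ steps have been spent, compare all pairs.

#### 5.1.3 Complexity Analysis

**Theorem 4.** Algorithm 4 returns a minimizer of $F$ on $X+Y$ for every $w\in W$. For uniform $w$, its expected time is $O(N\log^{d+2}N)$.

*Proof.* We first prove correctness. Suppose the second sweep never changes $\tilde z$. In each of its scans $c=\tilde z_I$, so $G(\tilde z)=F(\tilde z)$.

Assume that some $z\in Z$ has $F(z)<F(\tilde z)$. Initially $z\in S_1=Z$. Whenever $z\in S_1$, we have $G(z)\le F(z)<G(\tilde z)$. By Lemma 4, that scan cannot close. If it freezes a coordinate, the test in step 3 puts $z$ in the next set $S_1$. So the sweep cannot close, and correctness follows.

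We now bound the time. Call $w$ *isolating* if
$$|F(z)-F(z')|\ge\delta\,\|z\circ z-z'\circ z'\|\quad\text{for all }z,z'\in Z.\tag{5}$$
For a fixed pair $z\ne z'$, condition on all weights except one whose coordinate attains the maximum norm. Then (5) fails with probability at most $2\delta$. By a union bound, $w$ is isolating except with probability at most $N^{-2}$. The other weights contribute $O(1)$ to the expected time.

Let $w$ be isolating. As all coordinates are nonnegative, the minimizing vector $z^*$ is unique. We analyze the two sweeps without the time limit, which can increase the cost by at most a constant factor. We show by induction that every scan starts with $z^*\in S_1$ and $\tilde z\in S_2$, and that no scan fails. The two memberships are trivial when $I=\emptyset$.

*The tangent approximation preserves the optimum.* For $z\in S_2$ and $i\in I$,
$$|z_i+z_i^*-2c_i|\le3\eta c_i\le3\eta(z_i+z_i^*).$$
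Multiplying by $w_i|z_i-z_i^*|$ and summing gives
$$|F(z_I-c)-F(z_I^*-c)|\le6d\eta\,\|z\circ z-z^*\circ z^*\|.$$
By (5) and the choice of $\eta$,
$$G(z)-G(z^*)\ge\tfrac12\big(F(z)-F(z^*)\big)\quad\text{for all }z\in S_2.\tag{6}$$
The incumbent remains in $S_2$, so Lemma 4 applies to $z^*$. After step 2 we therefore have $G(\tilde z)\le G(z^*)+Cr^2$. By (6), the incumbent and the witness of each survivor satisfy
$$F(z)\le F(z^*)+4Cr^2.\tag{7}$$

*No scan fails.* By (5) and (7), each such $z$ satisfies
$$|z_j-z_j^*|^2\le|z_j^2-(z_j^*)^2|\le4Cr^2/\delta.$$
Hence $\tilde z_j$ and the $j$th sides of all survivors lie within $\Delta r$ of $z_j^*$. If step 3 selects $j$, then
$$\eta\tilde z_j\ge\eta(M/2-2\Delta)r\ge2\Delta r.$$
So the test succeeds, and the next scan starts with $z^*\in S_1$ and $\tilde z\in S_2$. This completes the induction.

The first sweep therefore closes, and by Lemma 4 and (6) it ends with $\tilde z=z^*$. By (6), the second sweep never changes the incumbent, and it closes too.

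*The cost.* By (7), the corners of the survivors at scale $r$ are competitive for the whole set $Z$, with parameters $J$, $r$, $M$ and $\lambda=4C$. Write $\nu_{J,r}(w)$ for the number of these competitive points. At scale $r$, at most $1+2^d\nu_{J,2r}(w)$ cubes are listed. Step 2 is executed only at scales with an active point. Thus both sweeps cost
$$O\Big(N\log N+\sum_{J\ne\emptyset}\sum_r n_J(r)\,\big(1+\nu_{J,2r}(w)\big)\log N\Big).$$
This sum runs over all coordinate sets and all scales, so it does not depend on the choices made by the algorithm. The numbers $n_J(r)$ do not depend on $w$. Theorem 1 and (4) bound its expectation by $O(N\log^{d+2}N)$. $\blacksquare$

### 5.2 Overall Algorithm

We use the cone decomposition of Agarwal et al. [5], arranged so that it does not depend on $w$. A reduction of the DBSCAN hierarchy to closest pairs also appears in [18].

**Theorem 5.** There is an algorithm that computes the exact DBSCAN hierarchy for every $P$ and every $w\in W$. For any fixed $P$ and uniform $w$, its expected time is
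$$O(n\log^{2d+2}n+MinPts\cdot n\log^dn).$$

*Proof.* Write $|x|_w=\sqrt{F_w(x)}$. Cover $\mathbb R^d$ by $O(1)$ closed simplicial cones, each contained in a coordinate orthant. Choose them so narrow that, for every $w\in W$, any two vectors of one cone make an angle of at most $45^\circ$ in the inner product of $F_w$. For $x,x'$ in one cone,
$$|x-x'|_w^2\le|x|_w^2+|x'|_w^2-\sqrt2\,|x|_w|x'|_w,\qquad|x+x'|_w^2\ge|x|_w^2+|x'|_w^2.\tag{8}$$

*Decomposition.* For each cone $K$, order $P$ by each of the $d$ coordinates in the basis of $K$, breaking ties first by the sum of these coordinates. For distinct points, $a-b\in K$ exactly when $a$ follows $b$ in all $d$ orders.

Split at the median of one order. Recurse within each half, and treat the pairs across the halves using the remaining orders. This range-tree recursion covers all such pairs $(a,b)$ by products $A\times B$ with $A\cap B=\emptyset$ and $A-B\subseteq K$. The total size $\sum(|A|+|B|)$ and the construction time are $O(n\log^dn)$.

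For each product, let $p$ be the coordinatewise maximum of $B$ in the basis of $K$. Then $A-p$ and $p-B$ both lie in $K$.

*A sparse graph suffices.* Compute the $MinPts$ nearest points of every point, and hence all values $core(\cdot)$, in $O(n\log n+MinPts\cdot n)$ time [19]. Let the graph $H$ consist of these nearest-neighbor edges and one $\mu$-minimal pair from each product.

We claim that any distinct $a,b$ are joined in $H$ by a path whose edges have weight at most $\mu(a,b)$. We use induction on $dist(a,b)$. If $dist(a,b)<\max\{core(a),core(b)\}$, then $ab$ is a nearest-neighbor edge.

Otherwise $\mu(a,b)=dist(a,b)$. Take a product containing $(a,b)$, and let $(a',b')$ be its chosen pair. Then
$$dist(a',b')\le\mu(a',b')\le dist(a,b).$$
By (8),
$$dist(a,a')\le\max\{|a-p|_w,|a'-p|_w\}\le dist(a,b).$$
Equality in the first inequality requires $p\in\{a,a'\}$. Equality in the second requires $p\in\{b,b'\}$. Since $A$ and $B$ are disjoint, $dist(a,a')<dist(a,b)$. Likewise $dist(b,b')<dist(a,b)$.

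The values $core(a')$ and $core(b')$ are at most $\mu(a,b)$. So induction supplies suitable paths from $a$ to $a'$ and from $b'$ to $b$, and the claim follows. A minimum spanning tree of $H$ is therefore a minimum spanning tree of $P$ under $\mu$.

*Finding the chosen pairs.* Let $A_0$ consist of the $MinPts$ points of $A$ nearest to $p$ in the unweighted Euclidean distance, or all of $A$ if it is smaller. Define $B_0$ likewise. Examine the pairs that meet $A_0\cup B_0$ directly.

If $a\in A\setminus A_0$ and $a'\in A_0$, then $|a'-p|_w\le\sqrt2\,|a-p|_w$. By (8), $dist(a,a')\le|a-p|_w$. Hence $core(a)\le|a-p|_w\le dist(a,b)$ for every $b\in B$. The same holds with the two sides exchanged, so $\mu=dist$ on $(A\setminus A_0)\times(B\setminus B_0)$.

After reflecting coordinates, $X=(A\setminus A_0)-p$ and $Y=p-(B\setminus B_0)$ lie in $[0,\infty)^d$. These sets do not depend on $w$, so Theorem 4 applies. Summing over all products, and running Kruskal's algorithm on $H$, gives the stated bound. $\blacksquare$

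**Remark 2.** The clustering for any $\epsilon$, including its non-core points, can be read from the tree and the nearest-neighbor lists in $O(MinPts\cdot n)$ time.

## 6 Limits of weaker perturbations

Could fewer random parameters suffice? A random radius, for example, corresponds to the one-parameter family $w(t)=(1+t)\mathbf 1$.

We assume the Orthogonal Vectors Hypothesis (OVH) for randomized word-RAM algorithms with advice. It states that for every $\gamma>0$ there is a $c$ such that no such algorithm detects an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{c\log n}$ in $O(n^{2-\gamma})$ time.

We use the following result of Saha, Xu and Ye.

**Lemma 5** ([7, Lemma 3.1]). There are absolute constants $K_0,\ell_0,e_0$ with the following property. For all integers $s\ge1$ and $\ell\ge\ell_0$, put $\Gamma=\lceil\ell^{K_0s\sqrt\ell}\rceil$. There are maps $\alpha,\beta:\{0,1\}^s\to\{0,\dots,\Gamma-1\}^{e_0}$ and a set $V\subseteq\{0,\dots,\Gamma\}$ such that, for all $x,y\in\{0,1\}^{s\ell}$ with blocks $x_i,y_i$ of length $s$,
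$$\langle x,y\rangle=0\iff\sum_{i=1}^{\ell}\langle\alpha(x_i),\beta(y_i)\rangle\in V.$$

**Theorem 6.** Assume OVH. For every $k$ and every $\gamma\in(0,1)$ there is a dimension $d$ with the following property. Let $w:[0,1]^k\to W$ be any polynomial map with rational coefficients, and let $t$ be a uniformly random point of $[0,1]^k$ with $O(\log n)$ binary digits. No word-RAM algorithm computes exact DBSCAN under $F_{w(t)}$ in expected time $O(n^{2-\gamma})$ for all inputs with $O(\log n)$-bit coordinates, even when $MinPts=1$.

*Proof.* Take the constant $c$ that OVH gives for $\gamma/2$. Let $\ell$ be a large constant and $s=\lceil(c\log n)/\ell\rceil$. Then $\Gamma=O(n^\zeta)$, where $\zeta\to0$ as $\ell\to\infty$. The tables of $\alpha$, $\beta$ and $V$ form the advice.

For each $v\in V$, encode the input vectors, padded with zeros, as
$$\hat x=(\alpha(x_1),\dots,\alpha(x_\ell),v),\qquad\hat y=(\beta(y_1),\dots,\beta(y_\ell),-1).$$
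It suffices to decide, for each $v$, whether some $\langle\hat x,\hat y\rangle$ is zero. Put $e=e_0\ell+1$, $U=e\Gamma^2$ and $d=e^2+3$. Following the tensor embedding of Williams [20], define
$$a_x=\big(\hat x\otimes\hat x,\sqrt{U^2-|\hat x|^4},0,0\big),\qquad b_y=\big(-\hat y\otimes\hat y,0,\sqrt{U^2-|\hat y|^4},2U\big).$$
Points of the same kind have squared distance at most $4U^2$, while
$$|a_x-b_y|^2=6U^2+2\langle\hat x,\hat y\rangle^2.$$
With $\epsilon^2=6U^2+1$, there is a single cluster exactly when some inner product is zero. This remains true if squared distances change by a relative error of at most $1/(10U^2)$.

Partition $[0,1]^k$ into $O(U^{2k})$ boxes, on each of which $w$ varies by at most $1/(20U^2)$. For each box, make a copy of the point set with its columns divided by $\sqrt{w(t_0)}$, where $t_0$ is the center of the box. Round to sufficiently fine $O(\log n)$-bit precision, and place the copies far apart.

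The union has $O(n\Gamma^{4k})$ points and does not depend on $t$. Draw $t$, cluster the union, and inspect the copy whose box contains $t$. This decides the question for $v$.

An algorithm as in the statement would thus solve Orthogonal Vectors in expected time $O(\Gamma(n\Gamma^{4k})^{2-\gamma})$. For large $\ell$ this is $O(n^{2-\gamma/2})$. Truncating the run gives a bounded-error algorithm, which contradicts OVH. $\blacksquare$

## 7 Conclusions

For every point set in any fixed dimension and constant $MinPts$, exact DBSCAN takes linear expected time under a random choice of units. The hierarchy over all radii and the Euclidean minimum spanning tree take near-linear expected time. The common reason is Theorem 1: for most weights, the nearly shortest difference vectors occupy very few small cubes, and each cube can be searched in one linear scan.

These are bounds on average over the units, and they do not improve the worst case for a prescribed metric. Their constants grow rapidly with $d$, and we have not tested the algorithms experimentally. It remains open whether the hierarchy can be computed in $O(n\log n)$ expected time in this model.
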